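\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Fr}{\operatorname{Fr}}
\newcommand{\TM}{\mathbf{TM}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fB}{\mathfrak{B}}

\begin{document}
\title{Admitting a Second Agent: Transfer of Completeness in Constant-Domain Term-Modal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that all first-order principles governing the knowledge of one agent are given, and that they are postulated for each of $n\geq2$ agents. Is the resulting logic complete? We settle this question for constant domains when the one-agent logic is that of a class of frames which are all transitive, or are all countable, or include an infinite universal frame. The $n$-agent logic is then Kripke complete if and only if the frames of the one-agent logic form an elementary class, and in that case it is strongly complete. The result holds both for Achen's two-sorted term-modal language and for ordinary fusions of predicate modal logics without identity. We also show that if a propositional extension of $\mathbf{K4}$ has a complete quantified version with the Barcan formula, then its frames form an elementary class, so that completeness transfers. By contrast, the logic of $\omega_1$-like orders is recursively enumerable and strongly complete, while the formulas valid on its two-agent frames are not recursively enumerable.
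\end{abstract}

\begin{center}
\emph{``Hell is other people.''}\\ -- Sartre
\end{center}

\tableofcontents

\section{Introduction}

Late in the Second Meditation \cite{Descartes}, Descartes looks out of his window and remarks that he sees only hats and coats, although he says that he sees men. Having made sure of one thinker, he is still some way from having made sure of two. Epistemic logic tends to treat this step as free. One chooses principles for a single knower, such as Hintikka's $K\phi\rightarrow KK\phi$ \cite{Hintikka}, and then attaches a subscript. The step is especially neat in the two-sorted term-modal logic of Achen \cite{Achen}, where the agents belong to the domain and an axiom fixes their number $n$. There the principle becomes
\[
\forall x(K_x\phi\rightarrow K_xK_x\phi),
\]
which reads the same for every $n$. Achen treats this axiom and suggests that other logics can be handled in the same way. Behind the suggestion lies a general question. \emph{Does a complete account of one agent give a complete account of $n$ independent agents?}

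For propositional logics it does. By the transfer theorem of Kracht and Wolter \cite{KW} and Fine and Schurz \cite{FS}, both completeness and strong completeness are preserved by \emph{fusions}, that is, by combinations without interaction axioms. The question for quantified logics is discussed by Schurz \cite{Schurz}. Shehtman and Shkatov \cite{SS} show that fusions of canonical predicate logics are canonical. Closest to the present paper, Kontchakov, Shkatov and Wolter \cite{KSW} treat one-variable logics: completeness transfers in the absence of identity, and can fail with identity and non-rigid constants. We know of no earlier characterization for the full first-order language.

Let $\cC$ be a non-empty class of frames, and let $\Lambda$ consist of the one-agent formulas valid on $\cC$ over all constant domains. Our main result, Theorem \ref{thm:main}, is the following.

\begin{quote}
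Suppose that the frames in $\cC$ are all transitive, or are all countable, or include an infinite universal frame, and let $n\geq2$. Then the $n$-agent logic generated by $\Lambda$ is Kripke complete if and only if the frames validating $\Lambda$ form an elementary class.
\end{quote}

\noindent The first hypothesis covers every class of positively introspective frames. The third covers every such $\Lambda$ contained in quantified $\mathbf{S5}$. The ``if'' direction needs none of the hypotheses. The $n$-agent logic may be taken to be the term-modal one, or the plain fusion without identity, constants or function symbols.

Two further results show where the line falls. By Theorem \ref{thm:K4}, completeness always transfers for logics given by propositional axioms extending $\mathbf{K4}$, because for these even one-agent completeness forces elementarity. By Theorem \ref{thm:omega}, on the other hand, a recursively enumerable and strongly complete logic can become unaxiomatizable over its frames as soon as a second agent is admitted.

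\subsection{A Short Guide to the Proofs}

Sections 2 and 3 fix languages, semantics and axiom systems. The Lemmas of Section 4 allow us to pass between the languages. Section 5 proves the ``if'' direction by gluing one-agent models together as in \cite{KW,FS}. Two models can now be glued at a world only if their first-order structures there are isomorphic, and this is arranged by means of special models.

Section 6 contains most of the work. If the class of frames is not elementary, some frame satisfies its first-order theory and yet refutes a principle $\theta\in\Lambda$. With a non-rigid constant, the first agent can copy her frame into the domain. The second agent then vouches for the existence of a valuation refuting $\theta$ on the copy. No genuine frame permits this, but the axioms do not notice as long as the first agent cannot define the valuation. We hide the valuation in one of two ways. If $\Lambda$ can detect finiteness, it is placed at the far end of a long chain of copies (Proposition \ref{prop:chain}). If not, a generic family of refuting valuations is spread over the second agent's alternatives (Proposition \ref{prop:generic}). Sections 7 and 8 prove the two further results.

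\section{Languages and Semantics}

\begin{defn}[Languages]
The \emph{term-modal} language is that of \cite{Achen}. It has variables, constants, function symbols and relation symbols over the two sorts of agents and objects, together with $=$, $\neg$, $\rightarrow$, $\forall$ and an operator $K_t$ for each agent term $t$. We assume a countably infinite supply of symbols of each arity, and admit nullary relation symbols.

An \emph{extended} $n$-agent formula uses the object sort only, and has operators $K_1,\dots,K_n$ in place of the $K_t$. It is \emph{pure} if it contains no identity, constants or function symbols.
\end{defn}

For one agent we drop the subscript. The dual of $K$ is $P$, and $K^{\leq d}\phi$ abbreviates $\phi\wedge K\phi\wedge\dots\wedge K^d\phi$.

\begin{defn}[Frames and Models]
An \emph{$n$-frame} is a tuple $(W,R_1,\dots,R_n)$ of a non-empty set of worlds and $n$ binary relations. A \emph{frame} is a $1$-frame. A \emph{based} $n$-frame has in addition a non-empty domain $D$ of objects. Its agents are $1,\dots,n$. A \emph{model} interprets each non-logical symbol at each world.
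\end{defn}

Based $n$-frames are the frames of \cite{Achen}, and truth is defined as there. Variables are rigid, all non-logical symbols are non-rigid, and $K_t$ at $w$ uses the relation of the agent denoted by $t$ at $w$. Valuations of variables are arbitrary sort-respecting maps. A formula is valid on an $n$-frame if it is valid there over every domain. We say that $u$ \emph{sees} $v$ if $uRv$. A model will often be regarded as a many-sorted first-order structure with a sort of worlds. Truth of a given modal formula is then expressed by a first-order formula.

\begin{defn}[The Logic of a Class]
For a non-empty class $\cC$ of frames, $\Log\cC$ is the set of pure one-agent formulas valid on $\cC$. For $\Lambda=\Log\cC$, the class of frames validating $\Lambda$ is $\Fr\Lambda$, and $\Fr_n\Lambda$ is the class of $n$-frames with every $(W,R_i)$ in $\Fr\Lambda$. A class of frames is \emph{elementary} if it is the class of models of a set of first-order sentences.
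\end{defn}

Clearly $\Log\Fr\Lambda=\Lambda$, and $\Fr\Lambda$ is closed under disjoint unions, generated subframes and bounded morphic images. It therefore contains a one-point frame: the irreflexive point if some member has a dead end, and otherwise the reflexive point. Fix such a frame. We call agent $i$ \emph{idle} at a world if that world forms by itself a component of $R_i$ isomorphic to it.

\section{The Axiomatic Systems}

An \emph{$i$-instance} of a pure one-agent formula is obtained by writing $K_i$ for $K$ and substituting formulas for relation symbols. As usual, the substituted formulas may have further free variables, called parameters, and bound variables are renamed to avoid capture. The instance is pure or extended according to what is substituted. In a \emph{term-modal instance} we write $K_x$ for $K$, where $x$ is an agent variable, and substitute term-modal formulas.

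\begin{defn}[The $n$-Agent Logics]
Let $\Lambda,\Lambda_1,\dots,\Lambda_n$ be logics of classes of frames.
\begin{enumerate}
\item The \emph{fusion} $\Lambda_1\otimes\dots\otimes\Lambda_n$ has as axioms the pure $i$-instances of members of $\Lambda_i$, for each $i$. When all $\Lambda_i$ equal $\Lambda$, we write $\Lambda^n$.
\item The logic $\TM_n(\Lambda)$ has as axioms the term-modal instances of members of $\Lambda$, and the term-modal formulas valid on all $n$-frames.
\end{enumerate}
In both cases the rules are modus ponens, universal generalization and necessitation for every operator.
\end{defn}

The formulas valid on all $n$-frames are recursively enumerable, and they are what the basic calculus of \cite{Achen} is meant to prove. We take them as given because Sawasaki \cite{Sawasaki} has shown that this calculus, in the form used in \cite{LAR}, lacks some laws of identity.

Substitution preserves validity on a based frame. Hence a based $n$-frame validates $\Lambda^n$, or $\TM_n(\Lambda)$, exactly when each $(W,R_i,D)$ validates $\Lambda$. In particular both logics are sound wrt.\ $\Fr_n\Lambda$.

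\begin{defn}[Completeness]
A logic is \emph{Kripke complete} if it contains every formula valid on all based $n$-frames that validate it. It is \emph{strongly complete} wrt.\ a class of $n$-frames validating it if every consistent set of formulas is satisfiable on a member of the class.
\end{defn}

Thus a Kripke incomplete logic is not the logic of any class of based frames, whatever restrictions are placed on the domains.

\section{Three Preparatory Lemmas}

If $\rho:D\rightarrow D'$ is onto, the relations of a model over $D'$ can be \emph{pulled back} to $D$ without changing the truth of pure formulas. So a pure formula valid on a frame over $D$ is valid on it over $D'$.

\begin{lem}[Purification]\label{lem:pure}
For every extended sentence $\phi$ there is a pure sentence $\phi^*$, computable from $\phi$, with the following properties.
\begin{enumerate}
\item A model of $\phi$ becomes a model of $\phi^*$ when the new symbols are read as identity and as the graphs of the constants and function symbols.
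\item If $\phi^*$ holds at $w$, then $\phi$ holds at $w$ in a model on the same $n$-frame whose structure at $w$ is a quotient of the given one.
\end{enumerate}
Consequently, an extended one-agent sentence valid on $\cC$ is valid on every based frame validating $\Log\cC$.
\end{lem}

\begin{proof}
Unnest the terms of $\phi$, and replace identity and the graphs by new relation symbols. Add conjuncts saying that, at all worlds within the modal depth of $\phi$, the identity symbol has the same extension and is a congruence, and the graph symbols describe total functions modulo it. Then 1 is clear, and 2 follows by factoring. If $\phi$ is valid on $\cC$, then $\neg(\neg\phi)^*\in\Log\cC$ by 2, and the last claim follows by 1.
\end{proof}

Fix agent variables $a_1,\dots,a_n$, and let $\nu$ say that they are pairwise distinct.

\begin{lem}[Agents in the Domain]\label{lem:agents}
If $\Lambda^n$ is strongly complete wrt.\ $\Fr_n\Lambda$, then so is $\TM_n(\Lambda)$.
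\end{lem}

\begin{proof}
Take a $\TM_n(\Lambda)$-consistent set. After renaming we may assume that it does not mention the $a_i$. Since $\exists\bar a\,\nu$ is valid, it extends to a maximal consistent set $\Gamma$ containing $\nu$.

Introduce a pure relation symbol for identity between objects. Introduce one also for each relation symbol and each graph of a constant or function symbol, for each way of filling its agent places with the $a_i$. For a pure formula $\alpha$ in these symbols, let $\alpha^\circ$ result from spelling them out and writing $K_{a_i}$ for $K_i$. This translation takes theorems to theorems, so $\{\alpha\mid\alpha^\circ\in\Gamma\}$ is $\Lambda^n$-consistent. It is therefore satisfied at the root of a generated model on a member of $\Fr_n\Lambda$.

Under every string of operators, this set says that the identity symbol is a congruence which does not vary between worlds, and that the graph symbols describe total functions. Factoring gives a term-modal model. Assign to each agent variable $y$ the agent $i$ with $(y=a_i)\in\Gamma$. Then every $\alpha^\circ\in\Gamma$ is true at the root. Given $\nu$ and these identities, each term-modal formula is equivalent on all $n$-frames to some $\alpha^\circ$: replace $K_t\psi$ by $\bigwedge_i(t=a_i\rightarrow K_{a_i}\psi)$, unnest terms, and expand the agent quantifiers. These conditional equivalences are axioms, so the model satisfies $\Gamma$.
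\end{proof}\begin{defn}[Witness]
An extended $n$-agent sentence $\phi$ is a \emph{witness} against $\Lambda$ if
\begin{enumerate}
\item[(W1)] $\phi$ is satisfiable on no based $n$-frame in which every $(W,R_i,D)$ validates $\Lambda$, and
\item[(W2)] for every finite set $\Sigma$ of extended instances of members of $\Lambda$, the sentence $\phi$ is satisfiable in a model in which $\Sigma$ is valid.
\end{enumerate}
\end{defn}

\begin{lem}[Witness Lemma]\label{lem:witness}
If there is a witness against $\Lambda$, then $\Lambda^n$ and $\TM_n(\Lambda)$ are both Kripke incomplete.
\end{lem}

\begin{proof}
By (W1), Lemma \ref{lem:pure} and the remark preceding it, $\neg\phi^*$ is valid on all based $n$-frames for $\Lambda^n$. A proof of it would use finitely many instances. Spell out the new symbols of $\phi^*$ in them, and apply (W2). The rules preserve validity in a model, so $\neg\phi^*$ would be valid in a model satisfying $\phi^*$.

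For $\TM_n(\Lambda)$ use $\nu\rightarrow\neg\phi$, written with $K_{a_i}$ for $K_i$. Any model of the extended language can be expanded to a term-modal model as follows. All agent-valued constants and function symbols take the value $1$. The other function symbols with an agent place take the value of a fixed object constant, and relation symbols with an agent place are empty. In all these expansions, a given term-modal instance with given values for its agent variables is equivalent to one and the same extended instance. So (W2) applies as before.
\end{proof}

\section{Completeness}

Let $\kappa=\beth_\omega$. We need four standard facts about \emph{special} structures of cardinality $\kappa$ in countable languages, for which see \cite[\S5.1]{CK} and \cite[\S10.4]{Hodges}.
\begin{enumerate}
\item[(S1)] Every infinite structure is elementarily equivalent to one.
\item[(S2)] Two that are elementarily equivalent are isomorphic.
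\item[(S3)] A structure defined in one of them, with finitely many parameters and on an infinite definable set, is again special of cardinality $\kappa$.
\item[(S4)] Each realizes every finitely satisfiable set of parameter-free formulas in countably many variables.
\end{enumerate}

Call a structure \emph{inflated} if, for each finite set of relation symbols, every element has infinitely many copies which those symbols cannot distinguish from it. This is expressed by a set of first-order sentences. Over inflated structures, each formula is equivalent to a Boolean combination of identity-free formulas and identities between its free variables. Indeed, in the induction step for $\exists y$, either $y$ is equated with another variable, or its inequalities can be met by passing to a copy. So inflated structures with the same identity-free theory are elementarily equivalent.

\begin{thm}[Transfer for Elementary Classes]\label{thm:pos}
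Let $\cC_1,\dots,\cC_n$ be non-empty elementary classes and $\Lambda_i=\Log\cC_i$. Then $\Lambda_1\otimes\dots\otimes\Lambda_n$ is strongly complete wrt.\ the $n$-frames with $(W,R_i)\in\Fr\Lambda_i$ for each $i$. If all $\Lambda_i$ equal $\Lambda$, then $\TM_n(\Lambda)$ is strongly complete wrt.\ $\Fr_n\Lambda$.
\end{thm}

\begin{proof}
For each pure $n$-agent formula $\psi(\bar x)$ take a relation symbol $Q_\psi(\bar x)$. For a pure one-agent formula $\alpha$ in these symbols, let $\alpha^i$ be its $i$-instance with $\psi$ substituted for $Q_\psi$. If $\alpha$ has no modal operators, $\alpha^i$ does not depend on $i$.

Let $\Delta$ be a maximal consistent set of sentences of the fusion. The set of sentences $\alpha$ with $\alpha^i\in\Delta$ is closed under conjunction. Each of its members is satisfiable on $\cC_i$, since otherwise $\neg\alpha^i$ would be an axiom. By compactness the whole set holds at a world of a model on a frame in $\cC_i$. Pull this model back along a projection $D\times\mathbb N\rightarrow D$, apply (S1), and pass to the submodel generated by the distinguished world. Call the result $M_{\Delta,i}$. Its frame lies in $\Fr\Lambda_i$. The structure at each of its worlds is inflated and, by (S3), special of cardinality $\kappa$.

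If $\alpha^i$ is a theorem, then so is each $K_i^k\forall\bar x\,\alpha^i$, and hence $\alpha$ is valid in $M_{\Delta,i}$. In particular the following are valid there:
\begin{equation}\label{eq:sur}
\begin{gathered}
Q_{\neg\psi}\leftrightarrow\neg Q_\psi,\qquad
Q_{\psi\rightarrow\chi}\leftrightarrow(Q_\psi\rightarrow Q_\chi),\qquad
Q_{\forall x\psi}\leftrightarrow\forall x\,Q_\psi,\\
Q_{K_i\psi}\leftrightarrow KQ_\psi,\qquad
Q_{\alpha^i}\leftrightarrow\alpha.
\end{gathered}
\end{equation}
So is $Q_\psi$ for every theorem $\psi$. Thus, for each world $u$, the set $\Delta_u$ of sentences $\psi$ with $Q_\psi$ true at $u$ is maximal consistent. By the last equivalence in (\ref{eq:sur}), the structure at $u$ has the same identity-free theory as the structure at the root of $M_{\Delta_u,j}$, for any $j$. By (S2) they are isomorphic. We may therefore \emph{attach} at $u$ a copy of $M_{\Delta_u,j}$ which has the same domain, has root $u$ with its structure unchanged, and otherwise consists of new worlds.

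Now let $\Gamma$ be a maximal consistent set of formulas, and let $\Delta$ be its set of sentences. Begin with $M_{\Delta,1}$ as a model for agent $1$. In each of $\omega$ stages, whenever a world $u$ belongs to no model for agent $j$, attach $M_{\Delta_u,j}$ at $u$. In the limit each $(W,R_i)$ is a disjoint union of members of $\Fr\Lambda_i$. Interpret each original relation symbol $B$ as $Q_{B\bar x}$. By (\ref{eq:sur}) and induction, $\psi$ and $Q_\psi$ are equivalent everywhere. The set $\{Q_\psi(\bar x)\mid\psi\in\Gamma\}$ is finitely satisfiable at the first root, and is realized there by (S4). So $\Gamma$ is satisfiable. The last claim follows by Lemma \ref{lem:agents}.
\end{proof}

\section{Incompleteness}

Throughout this section $n\geq2$, $\Lambda=\Log\cC$ and $\cF=\Fr\Lambda$. Until Theorem \ref{thm:main} we assume that $\cF$ is \emph{not} elementary.

\subsection{Putting the Worlds in the Domain}

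Some frame $F_0\notin\cF$ satisfies every first-order sentence true throughout $\cF$. Fix a sentence $\theta\in\Lambda$ which is false at a world $w_0$ of a model $M_0$ on $F_0$. Let $D_0$ be the domain of $M_0$, and $d$ the modal depth of $\theta$. Write $\equiv_r$ for agreement on first-order sentences of quantifier rank at most $r$. The $\equiv_r$-class of $(F_0,w_0)$ is described by a single formula, so for each $r\geq1$ there is a pointed frame
\[
(F_r,w_r)\equiv_r(F_0,w_0)\qquad\text{with }F_r\in\cF.
\]

Take a constant $c$ and a binary symbol $S$. For each relation symbol $Q$ of $\theta$, take a symbol $V_Q$ with one more place. Let $ST_x$ be the standard translation, which commutes with connectives and quantifiers and has
\[
ST_x(Q\bar z)=V_Qx\bar z,\qquad ST_x(K\psi)=\forall y(Sxy\rightarrow ST_y(\psi)).
\]
Put $\beta(x):=\neg ST_x(\theta)$. It says that the $V_Q$ describe a model on $(D,S)$, with domain $D$, in which $\theta$ fails at $x$. Let $\mu$ be the universal closure of
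\[
\big(Sxy\rightarrow K_1^{\leq d}(c=x\rightarrow P_1\,c=y)\big)\wedge
\big(\neg Sxy\rightarrow K_1^{\leq d}(c=x\rightarrow K_1\,c\neq y)\big).
\]
Note that $\mu$ is true if the worlds of agent $1$'s frame are among the objects, $S$ is her relation, and $c$ denotes $u$ at each world $u$.

\begin{lem}[Mirror Lemma]\label{lem:mirror}
If $(W,R_1,D)$ validates $\theta$, then $\mu\wedge\beta(c)$ is not satisfiable on it.
\end{lem}

\begin{proof}
Suppose it holds at $w$, and read $S$ and the $V_Q$ at $w$. Let $f(u)$ be the value of $c$ at $u$. By $\mu$, if $u$ is within $d$ steps of $w$, then $f$ maps the $R_1$-successors of $u$ onto the $S$-successors of $f(u)$. Interpret $Q$ at $u$ as $\{\bar z\mid V_Q(f(u),\bar z)\}$. By induction, a subformula of $\theta$ of depth $e$ holds at a world $u$ within $d-e$ steps of $w$ iff its translation holds of $f(u)$. So $\theta$ fails at $w$.
\end{proof}

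The proof now divides in two. A \emph{path} in a relation $\prec$ is a sequence $x_0\prec x_1\prec\cdots$.

\begin{defn}[Detecting Finiteness]
$\Lambda$ \emph{detects finiteness} if there are an extended one-agent sentence $\lambda$ and a binary symbol $\prec$ with the following property. Among the worlds satisfying $\lambda$ in models on frames in $\cF$, there are some at which $\prec$ has a path of any prescribed finite length, but none at which it has an infinite path.
\end{defn}

By Lemma \ref{lem:pure} we may take $\lambda$ to be pure. For a new symbol $Z$, the logic $\Lambda$ then contains
\[
\lambda\rightarrow\neg\big(\exists x\,Zx\wedge\forall x(Zx\rightarrow\exists y(Zy\wedge x\prec y))\big).
\]
So $\lambda$ excludes infinite paths on every based frame validating $\Lambda$.

\subsection{When Finiteness Can Be Detected}

\begin{prop}[Long Chains]\label{prop:chain}
If $\Lambda$ detects finiteness, there is a witness against $\Lambda$.
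\end{prop}

\begin{proof}
Take a pure $\lambda$ as above, in new symbols and written with $K_2$. Take new unary function symbols $j,\pi$ and unary relation symbols $B,T$. Let $\eta$ be a sentence without modal operators which says that
\begin{enumerate}
\item $j$ is a bounded morphism from $(D,S)$ to itself;
\item $B$ is closed under $S$-successors, and $j$ fixes each member of $B$;
\item $\pi(x)\prec\pi(j(x))$ whenever $x\notin B$;
\item $T$ contains $c$ and is closed under $j$, and $\beta(x)$ holds for all $x\in T\cap B$.
\end{enumerate}
We show that $\phi:=\mu\wedge\lambda\wedge\eta$ is a witness.

\medskip\noindent\textbf{(W1):} Suppose $\phi$ holds at $w$ on such a based $n$-frame. There is no infinite $\prec$-path at $w$, so iterating $j$ from any $x$ leads to a fixed point $j^\infty(x)\in B$. The map $j^\infty$ preserves $S$, since on any two points it agrees with a finite iterate of $j$. Suppose $j^\infty(x)=j^k(x)$ has an $S$-successor $z$. Then $z\in B$, and $z=j^k(y)$ for some $S$-successor $y$ of $x$, whence $z=j^\infty(y)$. So $j^\infty$ is a bounded morphism. Also $\beta(j^\infty(c))$ holds by 4. Reinterpreting $V_Q(x,\bar z)$ as $V_Q(j^\infty(x),\bar z)$ therefore makes $\beta(c)$ true at $w$. This contradicts Lemma \ref{lem:mirror}.

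\medskip\noindent\textbf{(W2):} For each $k$ choose a model $G_k$ on a frame in $\cF$, with a world $g$ at which $\lambda$ holds and there is a path $x_0\prec\dots\prec x_k$. Regard $G_k$ as a first-order structure in the symbols of $\lambda$, with a constant for $g$ and a further sort $\{0,\dots,k\}$ of indices. This sort carries its first and last elements, its successor relation and the map $i\mapsto x_i$. Let $G_*$ be a non-principal ultraproduct of the $G_k$. Let $X_*$ be the set of its indices at finite distance from the first. This set is closed under successors and predecessors, and omits the last index.

Let $(G,X)$ be one of $(G_k,\emptyset)$, $(G_*,\emptyset)$ and $(G_*,X_*)$, and let $F$ be a pointed frame. We build an $n$-agent model $M(G,X,F)$. The \emph{column} over an index $i$ is $F\times\{i\}$ if $i\in X$, and $F_0\times\{i\}$ otherwise. The domain is the disjoint union of the columns, $D_0$, and the objects of $G$. The following symbols are interpreted rigidly.
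\begin{itemize}
\item $S$ is the union of the relations of the columns, and $T$ is the set of their base points.
\item $B$ consists of the last column and of all objects outside the columns.
\item Outside $B$ we put $j(u,i)=(u,i+1)$, and on $B$ the map $j$ is the identity.
\item $\pi(u,i)=x_i$, and $\pi$ is the identity outside the columns.
\item On the last column the $V_Q$ describe $M_0$, pulled back along the map which fixes $D_0$ and sends all other objects to one chosen member of $D_0$. Elsewhere they are empty.
\end{itemize}
The worlds are those of the first column, carrying $R_1$, and those of $G$, carrying $R_2$. The base point of the column is identified with $g$. In all other respects the agents are idle. At a world $u$ of the column $c$ denotes $u$, and elsewhere it denotes $x_0$. At the worlds of $G$, the symbols of $\lambda$ are pulled back from $G$ by sending all new objects to $x_0$. Any relation not yet specified is empty, and any remaining constant or function has the value $x_0$.

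By construction $\phi$ holds at $g$ in
\[
M_*:=M(G_*,\emptyset,F_0)=M(G_*,X_*,F_0).
\]
We show that every extended instance of a member of $\Lambda$ is valid in $M_*$. The model $M(G,X,F)$ is obtained by one fixed first-order interpretation from the disjoint union of $(G,X)$, $F$ and $M_0$. Disjoint unions preserve $\equiv_r$. So for a given instance there is an $r$ such that its validity in $M(G,X,F)$ depends only on the $\equiv_r$-classes of $(G,X)$ and $F$.

An $i$-instance with $i\neq1$ is valid in every $M(G_k,\emptyset,F_0)$, since there $(W,R_i)\in\cF$. As $G_k\equiv_rG_*$ for some $k$, it is valid in $M_*$. A $1$-instance is valid in $M(G_*,X_*,F_r)$, since there $(W,R_1)\in\cF$. Hence it too is valid in $M_*$.
\end{proof}

\subsection{When Finiteness Cannot Be Detected}

The first step adapts the argument of Lindstr\"om's theorem \cite{Lindstrom}. Take copies $S',c',V_Q'$ of our symbols, and let $\beta'$ be $\beta$ written in them. Take also a unary symbol $Z$ and a ternary symbol $J$, and write $J_p$ for $\{(x,y)\mid Jpxy\}$.

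\begin{lem}[Overspill]\label{lem:over}
Suppose $\Lambda$ does not detect finiteness. Then some model $M_1$ on a frame in $\cC$ has a world $w$ at which $\mu$ and $\beta'(c')$ hold and $\{J_p\mid p\in Z\}$ is a non-empty back-and-forth system of partial isomorphisms from $(D,S,c)$ to $(D,S',c')$. The frame of $M_1$ is uncountable.
\end{lem}

\begin{proof}
With a new binary symbol $A$, call $p$ \emph{of stage $i$} if $Aip$. Let $\lambda$ be the conjunction of $\mu$, $\beta'(c')$ and the following first-order statements.
\begin{enumerate}
\item If $p$ is of some stage, then $J_p$ is a partial isomorphism containing $(c,c')$.
\item If $i\prec i'$, then something is of stage $i$.
\item If $i\prec i'$ and $p$ is of stage $i$, then any given object can be added to the domain of $J_p$, and any given object to its range, by passing to some $J_q\supseteq J_p$ with $q$ of stage $i'$.
\end{enumerate}
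Given $r$, choose a set $D$ which is at least as large as $D_0$ and contains the worlds of $F_r$ and $F_0$ and infinitely many other objects. Let $(S,c)$ and $(S',c')$ be given by $(F_r,w_r)$ and $(F_0,w_0)$, and let the $V_Q'$ describe a pull-back of $M_0$. Then $(D,S,c)\equiv_r(D,S',c')$. Code the numbers $0\prec1\prec\dots\prec r$ and the finite partial isomorphisms by members of $D$. Those of stage $i$ are the ones from which the second player can survive $r-i$ rounds of the Ehrenfeucht--Fra\"iss\'e game. Letting $c$ name the current world, we obtain a model of $\lambda$ on $F_r$ with a path of length $r$.

By hypothesis, $\lambda$ therefore has a model on a frame in $\cF$ with an infinite path. Let $Z$ consist of the objects of some stage on that path. This gives the stated properties. They are expressed by one extended sentence, so by Lemma \ref{lem:pure} they can be realized on a frame in $\cC$.

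If this frame were countable, some countable elementary substructure of $M_1$ would contain all its worlds. There the back-and-forth system would yield an isomorphism. Transporting the $V'_Q$ along it would make $\mu\wedge\beta(c)$ true, contrary to Lemma \ref{lem:mirror}.
\end{proof}

Next we need frames on which the second agent can entertain many valuations without singling one out. Consider a frame $G$ with a world $g$ and a set $I$ of other worlds. The \emph{$0$-kind} of a world records whether it is $g$, a member of $I$, or neither. Its \emph{$(k+1)$-kind} records its $k$-kind, whether it sees itself, and the set of $k$-kinds of the other worlds that it sees. For each $k$ there are finitely many $k$-kinds.

\begin{defn}[Screen]
An \emph{$m$-screen} consists of such $G,g,I$ and a labelling $\ell:I\rightarrow\mathbb N$, where
\begin{enumerate}
\item $g$ sees a member of $I$, and
\item if $u$ sees some $v\in I\setminus\{u\}$, then for each $s\in\mathbb N$ the world $u$ sees a member of $I$ which has label $s$ and the same $m$-kind as $v$.
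\end{enumerate}
\end{defn}

\begin{lem}[Existence of Screens]\label{lem:screen}
Suppose $\Lambda$ does not detect finiteness, and $\cC$ either contains an infinite universal frame or consists of transitive frames. Then for every $m$ there is an $m$-screen on a frame in $\cF$.
\end{lem}

\begin{proof}
Suppose first that we have an infinite universal frame, or an infinite cluster in a transitive frame. Take $g$ in it, let $I$ be the rest of it, and let $\ell$ be onto. Every permutation of $I$ is an automorphism, and a world which sees one member of $I$ sees them all. So this is a screen.

Now let $\cC$, and hence $\cF$, consist of transitive frames. There is no finite bound on the number of successors of worlds in $\cF$. Otherwise the bound would hold in $F_0$, and the finite subframe generated by $w_0$ would be isomorphic to that generated by $w_r$ for large $r$. Then $\theta$ would fail on $F_r$.

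Call a sequence $u_0Ru_1R\cdots$ of distinct worlds a \emph{chain}. Let $\lambda_0$ say that $\prec$ is transitive and that
\[
\forall x\forall y\big(x\prec y\rightarrow PNx\wedge K\neg(Nx\wedge Ny)\big).
\]
Let $\lambda_1$ be $\lambda_0\wedge\forall x\forall y(x\prec y\rightarrow K(Nx\rightarrow PNy))$. Letting $N$ name worlds, we can satisfy $\lambda_0$ with a long path at any world with many successors, and $\lambda_1$ at the start of any long chain. Conversely, an infinite path yields infinitely many successors under $\lambda_0$, and an infinite chain under $\lambda_1$. Since $\Lambda$ does not detect finiteness, some world in $\cF$ has infinitely many successors. Moreover, either $\cF$ has an infinite chain or the lengths of its chains are bounded.

\medskip\noindent\textbf{An infinite chain:} Having dealt with infinite clusters, we may pass to a subsequence in which no world sees an earlier one. Compute kinds with all the $u_i$ counted as members of $I$ and no world counted as $g$. Choose $k$ such that each $m$-kind occurring after $u_k$ occurs infinitely often. Put $g=u_k$ and $I=\{u_i\mid i>k\}$. The kinds of members of $I$ do not change, since these worlds reach none of $u_0,\dots,u_k$. Let $\ell$ take each value infinitely often on each of these kinds. A world which sees a member of $I$ sees all later ones, so this is a screen.

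\medskip\noindent\textbf{Bounded chains:} Take a frame in $\cF$ in which some world has infinitely many successors. Its clusters are finite. Collapsing each to a point gives an antisymmetric frame in $\cF$ with the same property. Choose $g$ with infinitely many successors such that every other world seen by $g$ has only finitely many, and pass to the subframe generated by $g$. Call $v\neq g$ \emph{immediate} if it is seen by no world other than $g$ and $v$. As chains are bounded, each world other than $g$ is immediate or is seen by an immediate world. Hence there are infinitely many immediate worlds. The kind which one of them has as a member of $I$ does not depend on which others are in $I$. So we can choose an infinite set $I$ of immediate worlds of a single $m$-kind, and let $\ell$ be onto.
\end{proof}

\begin{prop}[Generic Valuations]\label{prop:generic}
Suppose $\Lambda$ does not detect finiteness, and for every $m$ there is an $m$-screen on a frame in $\cF$. Then there is a witness against $\Lambda$.
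\end{prop}

\begin{proof}
Let $\phi$ be the conjunction of $\mu$ and
\[
\forall x\forall y\big((Sxy\rightarrow K_2Sxy)\wedge(\neg Sxy\rightarrow K_2\neg Sxy)\big)\wedge\exists x\big(x=c\wedge P_2\beta(x)\big).
\]

\noindent\textbf{(W1):} If $\phi$ holds at a world, copy the $V_Q$ to it from the successor given by the last conjunct. Then $\mu\wedge\beta(c)$ holds, which Lemma \ref{lem:mirror} excludes.

\medskip\noindent\textbf{(W2):} Take $M_1$ and $w$ from Lemma \ref{lem:over}, with the $V_Q$ empty. Let $\fB$ be a countable elementary substructure of the two-sorted structure $(M_1,w)$, and let $D$ now be its set of objects. Below, $S,S',c,c',V'_Q,J,Z$ are read at $w$.

We use forcing over $\fB$ in the manner of Feferman \cite{Feferman}. The conditions are the members of $Z$, and $q$ extends $p$ if $J_q\supseteq J_p$. Add a binary symbol $H$ to the language of $\fB$. A condition $p$ forces $Hxy$ iff $Jpxy$, and forces any other atomic formula iff it is true. It forces a disjunction iff it forces a disjunct, an existential formula iff it forces an instance, and $\neg\psi$ iff no extension forces $\psi$. For each $\psi$, the relation $p\Vdash\psi(\bar x)$ is thus definable in $\fB$, and it is preserved under extension.

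Since $\fB$ is countable, each condition begins an increasing sequence which forces $\psi$ or $\neg\psi$ for every sentence $\psi$ with parameters, and which puts every object into both domain and range. The union $H$ of such a sequence is an isomorphism from $(D,S,c)$ to $(D,S',c')$. By induction on $\psi$, we have $(\fB,H)\models\psi$ iff some member of the sequence forces $\psi$. Choose such isomorphisms $H_0,H_1,\dots$, at least one for each starting condition. Then
\begin{equation}\label{eq:force}
(\fB,H_s)\models\psi(\bar a)\text{ for some }s
\quad\text{iff}\quad
\fB\models\exists p\,\big(p\Vdash\psi(\bar a)\big).
\end{equation}

Given $\Sigma$, let $m$ bound the modal depths of the formulas substituted in it. Take an $m$-screen $(G,g,I,\ell)$ with $G\in\cF$. We build a model $M$ with domain $D$. Its worlds are those of $\fB$, carrying $R_1$, and those of $G$, carrying $R_2$, with $g$ identified with $w$. In all other respects the agents are idle. The worlds of $\fB$ keep their interpretations. Each world of $G$ has the interpretation of $w$, except that at $v\in I$ each $V_Q$ is $V'_Q$ transported back along $H_{\ell(v)}$. Then $\beta(c)$ holds throughout $I$, and so $\phi$ holds at $w$.

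We claim the following for every extended formula $\psi(\bar x)$ of modal depth $k\leq m$.
\begin{enumerate}
\item[(i)] Truth of $\psi$ at worlds of $\fB$ is defined by a first-order formula of $\fB$.
\item[(ii)] For each $k$-kind $t$ there is a first-order formula $\psi_t(\bar x)$ which defines truth of $\psi$ at every world $v$ of $G$ of kind $t$. If $v\in I$, it is evaluated in $(\fB,H_{\ell(v)})$. Otherwise it does not contain $H$, and is evaluated in $\fB$.
\end{enumerate}
The proof is by simultaneous induction. Atoms, connectives and quantifiers are immediate, and so are the operators of idle agents. For $P_1\psi$, part (i) follows from (i) for $\psi$. It gives (ii) at $g$, which is alone in its kind and is the only world of $G$ at which agent $1$ need not be idle. At a world $u$ of $G$, the formula $P_2\psi$ is defined by the disjunction of
\begin{itemize}
\item $\psi_t$ for the kind $t$ of $u$, if $u$ sees itself;
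\item $\psi_t$ for each kind $t$ of another world outside $I$ seen by $u$;
\item $\exists p\,(p\Vdash\psi_t)$ for each kind $t$ of another world in $I$ seen by $u$.
\end{itemize}
The last item is correct by (\ref{eq:force}), because $u$ sees worlds of that kind with every label. The disjunction is finite and is determined by the next higher kind of $u$. It contains $H$ only if $u\in I$. This proves (ii). Part (i) follows, since agent $2$ is idle at all worlds of $\fB$ other than $w$.

Now an $i$-instance with $i\neq1$ is valid in $M$, because $(W,R_i)\in\cF$. Consider a $1$-instance in $\Sigma$, say of $\theta'\in\Lambda$. It holds wherever agent $1$ is idle. By (i), its validity at the worlds of $\fB$ amounts to a first-order sentence. This sentence says that $\theta'$ holds everywhere, for all values of the parameters, when its relation symbols are interpreted by certain first-order formulas. It is true in $M_1$, whose frame validates $\theta'$ under \emph{all} interpretations. So it is true in $\fB$, and $\Sigma$ is valid in $M$.
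\end{proof}

\subsection{The Transfer Theorem}

All the pieces of the main result are now in place.

\begin{thm}[Transfer Theorem]\label{thm:main}
Let $\cC$ be a non-empty class of frames which are all transitive, or are all countable, or include an infinite universal frame. Let $\Lambda=\Log\cC$ and $n\geq2$. The following are equivalent.
\begin{enumerate}
\item $\Fr\Lambda$ is elementary.
\item $\Lambda^n$ and $\TM_n(\Lambda)$ are strongly complete wrt.\ $\Fr_n\Lambda$.
\item $\Lambda^n$ is Kripke complete.
\item $\TM_n(\Lambda)$ is Kripke complete.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem \ref{thm:pos}, applied to $\Fr\Lambda$, shows that 1 implies 2. Clearly 2 implies 3 and 4. Suppose that 1 fails. If $\Lambda$ detects finiteness, Proposition \ref{prop:chain} gives a witness. If not, $\cC$ contains an uncountable frame by Lemma \ref{lem:over}, so one of the other two hypotheses holds. Then Lemma \ref{lem:screen} and Proposition \ref{prop:generic} give a witness. In either case 3 and 4 fail by Lemma \ref{lem:witness}.
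\end{proof}

\section{Applications of the Transfer Theorem}

Condition 1 does not mention $n$. For the classes covered, completeness for two agents is therefore equivalent to completeness for every finite number of agents.

The frames for $\mathbf{S4.2}$ form an elementary class. So their $n$-agent logic needs no interaction axioms, even though quantified $\mathbf{S4.2}$ with the Barcan formula does not exhaust their one-agent logic \cite{Cresswell}. The frames for $\mathbf{GL}$, and those for $\mathbf{Grz}$, are transitive and do not form elementary classes. For them, even the set of all one-agent validities generates an incomplete two-agent logic.

The logics considered in \cite{Achen} arise from propositional axioms, and for these we can say more. For a consistent normal propositional logic $L$, let $\mathbf QL$ be the pure one-agent logic generated by classical predicate logic, the Barcan formula and the instances of $L$. A based frame validates $\mathbf QL$ iff its frame validates $L$. So $\mathbf QL$ is Kripke complete exactly when it is the logic of the class of $L$-frames. In that case $\TM_n(\mathbf QL)$ is obtained by the recipe of \cite{Achen}: add the axioms of $L$, written with $K_x$, to the basic term-modal logic.

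\begin{thm}[Positive Introspection]\label{thm:K4}
Let $L\supseteq\mathbf{K4}$ be a consistent normal propositional logic such that $\mathbf QL$ is Kripke complete. Then the class of $L$-frames is elementary. For every $n\geq1$, the logic $\TM_n(\mathbf QL)$ is strongly complete wrt.\ the $n$-frames all of whose relations validate $L$. The fusion of finitely many such logics $\mathbf QL_i$ is strongly complete as well.
\end{thm}

\begin{proof}
By Theorem \ref{thm:pos}, only the first claim needs proof. Suppose that it fails. Choose a frame $F_0=(W_0,R)$ which satisfies the first-order theory of the $L$-frames, and a valuation refuting some $\theta\in L$ at a world $w_0$. Note that $F_0$ is transitive. Form $\mu$ and $\beta$ from $\theta$ as before.

Let $M$ be the following model on the subframe generated by $w_0$. Its domain is $W_0$, the symbol $S$ denotes $R$ everywhere, and $c$ denotes $u$ at $u$. The $V_Q$ describe the refuting valuation at $w_0$, and are empty at all other worlds. Other relations are empty, and other constants and functions have the value $w_0$. Then $\mu\wedge\beta(c)$ holds at $w_0$. By Lemmas \ref{lem:pure} and \ref{lem:mirror}, $\neg(\mu\wedge\beta(c))^*$ is valid on all $L$-frames. To contradict completeness, it suffices to show that all extended instances of $L$ are valid in $M$.

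Fix an instance of some $\theta'\in L$, values for its parameters, and a world $u$. The substituted formulas give a valuation of the letters of $\theta'$, which we view as a finite colouring of the worlds. Let $C$ consist of $w_0$ and the worlds of $M$ that see it. No world outside $C$ reaches $w_0$. Outside $C$ the colouring is therefore independent of the $V_Q$, and is first-order definable in $F_0$ with parameters.

Choose a finite $C_0\subseteq C$ which contains a world of each colour occurring in $C$, and which contains $u$ if $u\in C$. Recolour all of $C\setminus C_0$ with one of these colours. Since $C$ is a single world or a cluster, the truth of $\theta'$ at $u$ is unaffected. The new colouring is definable with parameters. That $\theta'$ holds under all valuations defined by given formulas is a first-order sentence true in every $L$-frame, and hence true in $F_0$. So $\theta'$ holds at $u$.
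\end{proof}

Taking $n=1$, we see in particular that above $\mathbf{K4}$ a Kripke complete $\mathbf QL$ is always strongly complete.

\section{The Solitary Thinker Revisited}

One might hope that transfer fails only for logics which are already badly behaved for one agent. This is not so. A strict linear order is \emph{$\omega_1$-like} if it is uncountable and each point has only countably many predecessors.

We use three classical facts about first-order logic with the quantifier ``there are uncountably many'' \cite{Fuhrken,Vaught,Keisler}. It is compact for countable sets of sentences. Its validities are recursively enumerable. Finally, for $1\leq k<\omega$, a sentence which is satisfiable when the quantifier is read as ``there are at least $\aleph_k$'' is satisfiable on the usual reading.

\begin{thm}[Failure of Transfer]\label{thm:omega}
Let $\Lambda$ be the logic of the class of $\omega_1$-like orders. Then $\Lambda$ and $\TM_1(\Lambda)$ are recursively enumerable and strongly complete wrt.\ $\Fr\Lambda$. For $n\geq2$, the set of pure formulas valid on $\Fr_n\Lambda$ is not recursively enumerable, and $\Lambda^n$ and $\TM_n(\Lambda)$ are Kripke incomplete.
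\end{thm}

\begin{proof}
A single sentence with the new quantifier says that the worlds form an $\omega_1$-like order. The claims about one agent follow from the first two facts and Lemma \ref{lem:agents}. By the third fact, $(\omega_k,<)\in\Fr\Lambda$ for $1\leq k<\omega$.

With constants $c,e$ and a nullary symbol $p$, let $\gamma(X,Y)$ be the conjunction of
\[
\begin{gathered}
PK\neg p,\qquad\forall z\big(Xz\rightarrow P(p\wedge e=z)\big),\\
\forall z\,(P\,c=z\rightarrow Yz),\qquad\forall z\,K(c=z\rightarrow K\,c\neq z).
\end{gathered}
\]
On an $\omega_1$-like order, the first line makes $X$ countable and the second makes $Y$ uncountable. So it is valid there that if $\gamma(X,Y)$, then a new function symbol does not denote an injection of $Y$ into $X$. By Lemma \ref{lem:pure}, $\gamma(X,Y)$ implies $|X|<|Y|$ on every based frame validating $\Lambda$. Conversely, if $|X|<\aleph_k=|Y|$ with $k\geq1$, then $\gamma(X,Y)$ can be satisfied at the first point of $\omega_k$.

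Let $\sigma$ be a relational first-order sentence. With new symbols $U$, $<$ and $A$, and writing $A_x$ for $\{z\mid Axz\}$, let $\phi_\sigma$ say that
\begin{enumerate}
\item $\sigma$ holds when relativized to $U$;
\item $<$ is a linear order of $U$ with a last element, in which each element that has a predecessor has an immediate one;
\item $A$ has the same extension at every $R_2$-successor as at the present world;
\item $\forall x\forall y\big(x<y\rightarrow P_2\,\gamma(A_x,A_y)\big)$, where $\gamma$ is written with $K_1$.
\end{enumerate}
Suppose $\phi_\sigma$ holds on a based $n$-frame for $\Lambda^n$. Then $x<y$ implies $|A_x|<|A_y|$, so $<$ is a well-order. By 2 it is finite, and hence $\sigma$ has a finite model.

Conversely, let $\sigma$ have a model on $U=\{0,\dots,k\}$. Take the domain $\omega_k$, and let $A_x=\omega_x$ rigidly. Give agent $2$ the frame $\omega_1$. For $1\leq y\leq k$, attach at its point $y$ the frame $\omega_y$ for agent $1$, interpreted so that $\gamma(A_{y-1},A_y)$ holds there. Then so does $\gamma(A_x,A_y)$ for all $x<y$. With the agents otherwise idle, this satisfies $\phi_\sigma$ on a member of $\Fr_n\Lambda$.

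Thus $\sigma$ has no finite model iff $\neg\phi_\sigma^*$ is valid on $\Fr_n\Lambda$, and also iff it is valid on all based $n$-frames for $\Lambda^n$. By Trakhtenbrot's theorem, neither set of validities is recursively enumerable. The same applies to the term-modal formulas $\nu\rightarrow\neg\phi_\sigma$. Since $\Lambda^n$ and $\TM_n(\Lambda)$ are recursively enumerable, they are incomplete.
\end{proof}

\section{Conclusion}

We have asked whether a complete constant-domain logic for one agent yields a complete logic for several. For classes of transitive frames, classes of countable frames, and classes containing an infinite universal frame, it does exactly when the frames of the logic form an elementary class. Complete logics given by propositional axioms above $\mathbf{K4}$ always meet this condition, while recursive enumerability and strong completeness together do not ensure it.

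Three questions remain open here: whether Theorem \ref{thm:main} holds for all classes of frames, whether Theorem \ref{thm:K4} holds without transitivity, and whether transfer can fail for a finitely axiomatizable logic.

\end{document}
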